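\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\PNS}{\mathrm{PNS}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\dist}{\mathrm{dist}}

\title{The Complexity of Bounding Counterfactuals under Selection Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Counterfactual queries are rarely identifiable from data affected by selection bias, and have to be bounded. The general algorithms for this task either have no worst-case guarantee or have one that is doubly exponential in the number of variables. We determine how much time is actually needed. Consider $n$ Boolean variables, each with a bounded number of endogenous parents and at most $r$ exogenous ones. For any selector, any counterfactual event and any fixed tolerance, we compute in time $2^{O(n^{2^r})}$ an interval certified to contain the sharp bounds, together with two causal models that nearly attain its endpoints and nearly maximise the likelihood. We then prove that, under the exponential time hypothesis, the exponent $2^r$ is optimal for every $r$. Each further confounder per variable thus squares the logarithm of the running time. Without the tolerance on the likelihood, doubly exponential time is unavoidable. The results extend to categorical variables.
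\end{abstract}

\section{Introduction}\label{sec:intro}
The fictitious study in Tab.~\ref{tab:study} enrolled 800 patients. Recovery $Y$ depends only on a randomised treatment $X$ and on its own noise. Two independent latent traits $U_0$ and $U_1$ determine the markers $Z_0$ and $Z_1$ and, together with the treatment, the side effects $A_1$ and $A_0$, respectively. The record of a treated patient was kept only if the patient recovered and failed a known test on markers and side effects. No such record occurs, and 400 records are missing.

What fraction of the population would recover if and only if treated? If passing the test means $A_0\oplus A_1=Z_0\oplus Z_1$, the fraction can be anything in $[0,1]$. If it means $A_0\oplus A_1=Z_0\wedge Z_1$, the fraction is zero: no mechanisms let all treated patients pass, so recoveries would have left a trace in the data. Counterfactual bounds depend on how the selector interacts with the latent structure. This paper asks how much computation it takes to resolve that interaction.

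\begin{table}[ht]
\centering
{\small
\begin{tabular}{ccccccr}
\toprule
$X$&$Y$&$Z_0$&$Z_1$&$A_0$&$A_1$&\#\\
\midrule
0&0&0&0&0&0&100\\
0&0&0&1&0&0&100\\
0&0&1&0&0&0&100\\
0&0&1&1&0&0&100\\
$*$&$*$&$*$&$*$&$*$&$*$&400\\
\bottomrule
\end{tabular}}
\caption{A study in which half of the records are lost to selection.}\label{tab:study}
\end{table}

Causal work on selection bias first concentrated on identifiable queries \citep{bp12,bt15}. \citet{z22} posed the problem of bounding the unidentifiable ones. Their method, EMCC, runs an EM algorithm from random starting points and reports the range of the query values it finds (see also \citealp{z23}). Its accuracy is assessed under a distributional assumption on those values. For unbiased data, exact bounds are NP-hard to compute \citep{z24}. They are given by a linear programme in special cases \citep{sachs,bellot} and by a polynomial programme in general \citep{zhang,duarte}. The inflation technique supplies a convergent sequence of linear relaxations \citep{wsf,nw}. To our knowledge, the worst-case guarantees of the general methods are doubly exponential in the number of variables, even when all indegrees are bounded.

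We settle the complexity of the problem when a small loss of log-likelihood per record is tolerated, as it is whenever an EM run is stopped. The answer is governed by the largest number $r$ of exogenous parents of a variable. For $n$ Boolean variables of bounded indegree, time $2^{O(n^{2^r})}$ suffices (Thm.~\ref{th:upper}). Under the exponential time hypothesis, $n^{2^r}$ cannot be reduced by more than a polylogarithmic factor (Thm.~\ref{th:lower}). The logarithm of the running time is therefore about $n^2$ with one exogenous parent per variable, $n^4$ with two, and $n^8$ with three.

For $r=1$ both results are causal counterparts of known theorems on \emph{free games} \citep{aim,bh}, where adding players never raises the exponent above two. Our contribution is the exact effect of overlapping confounders, that is, the case $r\geq2$, on both the algorithmic and the hardness side.

Sect.~\ref{sec:background} fixes the notation and the task. The algorithm is in Sect.~\ref{sec:upper} and the matching lower bound in Sect.~\ref{sec:lower}. Sect.~\ref{sec:conc} discusses limitations. The proofs follow in the appendix.

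\section{Structural Causal Models and Biased Data}\label{sec:background}
We write $\Omega_V$ for the set of states of a variable $V$, and PMF for probability mass function. Logarithms are binary. A \emph{structural causal model} has categorical endogenous variables $\bm X=(X_1,\ldots,X_n)$, independent exogenous variables $\bm U=(U_1,\ldots,U_m)$ and an acyclic graph. A \emph{structural equation} (SE) computes each $X_i$ from its parents, at least one of which is exogenous. In a \emph{fully specified} model (FSCM) the SEs and the exogenous distributions are known. We consider two kinds of \emph{partially specified} model (PSCM), and describe both by \emph{response variables} $\bm R=(R_i)$ \citep{balke}.
\begin{itemize}
\item \emph{Only the graph and the endogenous state spaces are given.} Let $E_i$ index the exogenous parents of $X_i$. Fixing $U_{E_i}$ turns the SE of $X_i$ into a function of its endogenous parents. This function is $R_i$.
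\item \emph{The SEs and the finite exogenous state spaces are also given}, as in \citet{z22}. We set $R_i:=U_i$ and $E_i:=\{i\}$, whatever the graph.
\end{itemize}
In both cases, the PMFs $P_M(\bm R)$ of the FSCMs $M$ extending the PSCM are exactly those of the form
\begin{equation}\label{eq:model}
R_i=\rho_i(U_{E_i})\quad\text{for each } i,
\end{equation}
with arbitrary maps $\rho_i$ and arbitrary independent $U_j$. Every counterfactual event is a known subset $\Psi$ of $\Omega_{\bm R}$. An example is $\{Y_{X=0}=0,Y_{X=1}=1\}$, whose probability is the \emph{probability of necessity and sufficiency} (PNS) asked for in Sect.~\ref{sec:intro}. The two parameters of a PSCM are
\begin{equation}
h:=\log|\Omega_{\bm R}|,\qquad r:=\max_i|E_i|.
\end{equation}
We discard response variables with one state, so at most $h$ remain. If only the graph is given, and the variables are Boolean with at most $p$ endogenous parents each, then $n\leq h\leq 2^pn$. Constants in $O(\cdot)$ may depend on $r$.

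A known \emph{selector} $S:=g(\bm X)\in\{0,1\}$ decides whether a unit is recorded. Random selection is covered by making the selection indicator one of the $X_i$. The \emph{record} $O$ equals $\bm X$ if $S=1$ and $*$ otherwise. The data are $d_1$ selected records and the number $d_0$ of missing ones. Let $d:=d_0+d_1$ and let $\hat P(O)$ be the empirical PMF. The log-likelihood of an FSCM is
\begin{equation}\label{eq:ll}
LL(M)=LL^*-d\cdot\KL\big(\hat P(O)\,\|\,P_M(O)\big),\qquad LL^*:=d\sum_o\hat P(o)\log\hat P(o).
\end{equation}

More generally, we describe the data by a polytope $\mathcal C$ of PMFs over $O$, given by rational linear inequalities. The default is $\mathcal C=\{\hat P\}$. Other choices represent confidence regions, or an unknown $d_0$ with bounds on $P(S=1)$. An FSCM is \emph{compatible} if $P_M(O)\in\mathcal C$. The \emph{sharp bounds} are the infimum and the supremum of $P_M(\Psi)$ over compatible FSCMs. An FSCM is \emph{$\varepsilon$-compatible} if $\KL(P\,\|\,P_M(O))\leq\varepsilon^2$ for some $P\in\mathcal C$. In the default case this means $LL(M)\geq LL^*-\varepsilon^2d$. We take $1/\varepsilon$ to be an integer.

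\begin{definition}\label{def:solution}
An \emph{$\varepsilon$-solution} is either a correct report that no FSCM is compatible, or two numbers $a,b$ and two $\varepsilon$-compatible FSCMs $M_a,M_b$ such that
\begin{enumerate}
\item[(i)] $a\leq P_M(\Psi)\leq b$ for every compatible FSCM $M$;
\item[(ii)] $P_{M_a}(\Psi)\leq a+\varepsilon$ and $P_{M_b}(\Psi)\geq b-\varepsilon$.
\end{enumerate}
\end{definition}
The interval $[a,b]$ is thus always valid. Shortening it by more than $\varepsilon$ at either end would exclude an explicit model that fits the data almost perfectly.

Let us see what earlier methods guarantee in terms of $h$. Polynomial programmes can have $2^{\Omega(h)}$ unknowns, and general solvers take time exponential in that number. For inflation, \citet{nw} bound the Euclidean error at order $K$ by $O(K^{-1/2})$. Passing to the probability of an event costs a factor of up to $2^{h/2}$, so this bound calls for an order exponential in $h$ and a doubly exponential programme.

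Random restarts can be equally slow. Let $X\in\{1,\ldots,q\}$ and its Boolean child $Y$ share one exogenous parent, which lists $X$ and the $q$ potential values of $Y$. Thus $h=q+\log q$. Select the units with $X=2$ and query $P(Y_{X=1}=1)$. Each of the three records comes from at least $2^{q-1}$ exogenous states, half of which satisfy the query, so the sharp bounds are $[0,1]$. Started at $P_0$, EMCC stops after one step with the value $\sum_o\hat P(o)P_0(\Psi|o)$. If $P_0$ is uniform on the simplex, each $P_0(\Psi|o)$ is $\mathrm{Beta}(\nu,\nu)$ with $\nu\geq2^{q-2}$, which is the law of the median of $2\nu-1$ uniform variables. By Hoeffding's inequality, a run leaves $[\frac14,\frac34]$ with probability at most $6\exp(-2^{q-5})$.

\section{Computing Certified Bounds}\label{sec:upper}
Compatibility and the query are both linear in $P(\bm R)$. The difficulty is to find a PMF of the form~\eqref{eq:model} in a given polytope $\mathcal K$. We relax this requirement to a linear programme, and then round its solution to an FSCM.

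\subsection{A Linear Programme over Copies of the Model}\label{sec:lp}
As in inflation \citep{wsf}, imagine many independent copies of each exogenous variable, distinguished by \emph{labels}. Fix an integer $k\geq h$ and set
\begin{equation}\label{eq:t}
t_\ell:=k^{2^{r-\ell}},\qquad \ell=0,\ldots,r.
\end{equation}
There is a single label $\star$ of \emph{level} $0$, which stands for the unit of interest. For $\ell=1,\ldots,r$ there are $t_\ell$ labels of level $\ell$, in a fixed order. A \emph{copy} $R_i^\lambda$ is specified by a response variable and a map $\lambda$ from $E_i$ to the labels. Its \emph{star set} is $\lambda^{-1}(\star)$. We keep only some of the copies.

\begin{definition}\label{def:adm}
A copy $R_i^\lambda$ is \emph{admissible} if, for each level $\ell\geq1$ used by $\lambda$, at most $\ell$ coordinates of $\lambda$ have level $\ell$ or lower.
\end{definition}
For instance, let $r=|E_i|=2$. There are $k$ labels of level two and $k^2$ of level one. The admissible pairs of levels are $(0,0)$, $(0,2)$, $(2,2)$, $(1,2)$ and their reversals, which gives $O(k^3)$ copies of $R_i$. In general the admissible copies have at most $2^B$ joint states, where
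\begin{equation}\label{eq:B}
B:=c\,h\,k^{2^r-1},\qquad c:=(r+1)^r.
\end{equation}

Let $\bm R^\star$ consist of the copies whose labels are all stars. Let $\mathcal J$ be the family of all subsets of the sets $E_i$. For $J\in\mathcal J$ and a label $\zeta\neq\star$, the \emph{swap} $\sigma_{J,\zeta}$ acts on copies by exchanging $\star$ and $\zeta$ in every coordinate outside $J$. The programme $\LP_k(\mathcal K)$ asks for a joint PMF $\mu$ over the admissible copies with two properties.
\begin{enumerate}
\item[(L1)] For each swap $\sigma$, let $\bm W$ list the admissible copies whose images are admissible. Then $\bm W$ and $\sigma\bm W$ have the same PMF.
\item[(L2)] For each joint state $\bm v$ of the admissible copies without stars such that $\mu(\bm v)>0$, we have $\mu(\bm R^\star|\bm v)\in\mathcal K$.
\end{enumerate}
Condition (L2) is linear once the inequalities defining $\mathcal K$ are multiplied by $\mu(\bm v)$. Related constraints were added to inflation by \citet{pgr}.

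\begin{theorem}\label{th:round}
Let $\mathcal K$ be a polytope of PMFs over $\bm R$.
\begin{enumerate}
\item[(i)] If $P_M(\bm R)\in\mathcal K$ for some FSCM $M$, then $\LP_k(\mathcal K)$ is feasible.
\item[(ii)] If $\LP_k(\mathcal K)$ is feasible, there are $P\in\mathcal K$ and an FSCM $M$ with
\begin{equation}\label{eq:round}
\KL\big(P\,\|\,P_M(\bm R)\big)\leq c\,h/k.
\end{equation}
A list of pairs $(P,M)$ with $P\in\mathcal K$, one of which satisfies Eq.~\eqref{eq:round}, can be computed from any solution with $2^{O(B)}$ arithmetic operations.
\end{enumerate}
\end{theorem}
The FSCM in (ii) fixes some copies without stars. It then samples copies with one star, then copies with two stars, and so on, in the pattern of the Aldous--Hoover representation (\citealp{aldous}; see \citealp{dtv}, for finite versions). The error is controlled by the entropy argument of \emph{correlation rounding} \citep{brs,rt,bh}, applied once per level.

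This explains the exponent. Decoupling the copies with $\ell$ stars takes about as many labels as those copies have bits. Each label creates about that many new bits with fewer stars. The number of bits is therefore squared at each of the $r$ levels. Def.~\ref{def:adm} keeps enough copies for the argument to work, and few enough for the squaring to be the only cost.

\subsection{The Algorithm}\label{sec:alg}
Alg.~\ref{alg:main} searches for the largest query value that the relaxation allows. The lower endpoint is one minus its output for the complement of $\Psi$. We assume that $g$ and membership in $\Psi$ can be evaluated in polynomial time.

\begin{algorithm}[ht]
\caption{Given a PSCM, $g$, $\mathcal C$, $\Psi$ and $\varepsilon$, returns $b$ and $M_b$.}\label{alg:main}
\begin{algorithmic}[1]
\STATE $k\leftarrow 2c\lceil h\rceil/\varepsilon^2$
\FOR{$\theta=1,\ 1-\varepsilon/3,\ 1-2\varepsilon/3,\ \ldots,\ 0$}
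\STATE $\mathcal K_\theta\leftarrow\{P(\bm R): P(O)\in\mathcal C,\ P(\Psi)\geq\theta\}$
\IF{$\LP_k(\mathcal K_\theta)$ is feasible}
\STATE compute the divergence of each pair listed in Thm.~\ref{th:round}(ii) to within $\varepsilon^2/4$
\STATE $M_b\leftarrow$ the FSCM of a pair with the least computed divergence
\RETURN $b:=\min\{1,\theta+\varepsilon/3\}$ and $M_b$
\ENDIF
\ENDFOR
\RETURN `no FSCM is compatible'
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
For every PSCM, selector, polytope $\mathcal C$ and counterfactual event, two runs of Alg.~\ref{alg:main} give an $\varepsilon$-solution. Up to a polynomial in the length of the input, the running time is
\begin{equation}
2^{O\left(h\,(h/\varepsilon^2)^{2^r-1}\right)}.
\end{equation}
\end{theorem}
The exponent depends on the graph only through $h$ and $r$, and does not involve the sample size. Substituting the values of $h$ and $r$ for the two kinds of PSCM gives the following.

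\begin{corollary}\label{cor:cases}
Fix $\varepsilon$. Up to a polynomial in the length of the input, an $\varepsilon$-solution can be computed
\begin{enumerate}
\item[(i)] in time $2^{O(n^{2^r})}$ from a graph on $n$ Boolean variables, each with a bounded number of endogenous parents and at most $r$ exogenous ones;
\item[(ii)] in time $|\Omega_{\bm U}|^{O(\log|\Omega_{\bm U}|)}$ from given SEs, on any graph.
\end{enumerate}
\end{corollary}

\section{Optimality of the Running Time}\label{sec:lower}
The \emph{exponential time hypothesis} (ETH) implies that satisfiability of 3-CNF formulas of size $s$ cannot be decided in time $2^{o(s)}$, nor 3-colourability of graphs on $v$ vertices in time $2^{o(v)}$ \citep{ipz}. The statements below concern deterministic algorithms. They hold for randomised ones, such as restarted EM, under the randomised form of ETH.

\begin{theorem}\label{th:lower}
Assume ETH. For every $r\geq1$ there are constants $\varepsilon_r,C_r>0$ such that no algorithm computes $\varepsilon_r$-solutions in time
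\begin{equation}
2^{O\left(n^{2^r}/(\log n)^{C_r}\right)}
\end{equation}
times a polynomial in the length of the input. This holds even if
\begin{enumerate}
\item[(i)] only the graph is given, and its $n$ variables are Boolean, with at most one endogenous and $r$ exogenous parents each, so that $n\leq h\leq2n$;
\item[(ii)] $\mathcal C=\{\hat P\}$, a compatible FSCM exists, and $d$ is polynomial in $n$;
\item[(iii)] the query is the PNS, and its sharp bounds are either $[0,0]$ or $[0,1]$.
\end{enumerate}
For $r=1$ it also holds with given SEs and $h=n+1$.
\end{theorem}
Both parts of Cor.~\ref{cor:cases} are thus optimal up to a factor polylogarithmic in $h$ in the exponent. The proof first encodes a game in biased data, and then builds hard games with very short answers.

\subsection{From Games to Biased Data}\label{sec:games}
In an \emph{$r$-game}, a referee draws questions $\bm z=(z_0,\ldots,z_r)$ independently and uniformly from finite sets. Player $i\in\{0,\ldots,r\}$ sees the tuple $\bm z_{-i}$ of all questions but $z_i$, and gives an answer. The referee accepts or rejects by a known rule applied to questions and answers, which are bit strings of fixed lengths. The \emph{error} of the game is the least probability of rejection over the players' strategies. Shared randomness cannot lower it.

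Given an $r$-game with $r\geq1$, we generalise Tab.~\ref{tab:study} as follows.
\begin{itemize}
\item \emph{Graph.} There is an arc $X\to Y$, and $X$ and $Y$ have private exogenous parents. For $i=0,\ldots,r$, a block of bits $Z_i$ holds question $i$, and each of its bits has the single parent $U_i$. A block $A_i$ holds answer $i$, and each of its bits has the parents $X$ and $\{U_j\}_{j\neq i}$.
\item \emph{Selector.} A unit is selected if $X=0$, or if $X=Y=1$ and the referee rejects $(\bm Z,\bm A)$. Strings that encode no question are rejected.
\item \emph{Data.} For each question tuple $\bm z$ there is one record with $X=Y=0$, $\bm Z=\bm z$ and $\bm A=\bm 0$. Moreover, $d_0=d_1$.
\end{itemize}
Revealing a question through an observed child of a latent variable is an idea of \citet{fritz}. The second test in Sect.~\ref{sec:intro} is the familiar CHSH game.

\begin{lemma}\label{lem:reduction}
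There is a compatible FSCM with $\PNS=0$. If the game has error zero, there is also one with $\PNS=1$. If it has error at least $\gamma>0$, and $P_M(O)$ is within total variation distance $\delta\leq\gamma/12$ of $\hat P$, then $\PNS\leq4\delta/\gamma$ in $M$.
\end{lemma}
The hardness of these instances is due to selection. With compatible unbiased data, the PNS bounds on the same graph are given by the formulas of \citet{tp}. Treating each block as one categorical variable leaves $h$ unchanged, so the hardness also holds, in terms of $h$, on one fixed graph with $2r+4$ endogenous variables.

Lem.~\ref{lem:reduction} further shows that Def.~\ref{def:solution} needs its tolerance on the likelihood.

\begin{corollary}\label{cor:exact}
Assume ETH. No algorithm tells the sharp bounds $[0,0]$ from $[0,1]$ on all the above instances in time $2^{o(2^{n/2})}$, even for $r=1$.
\end{corollary}

\subsection{Shortening the Answers with One More Confounder}\label{sec:compress}
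Let $\F$ be a finite field of characteristic two. An $r$-game is \emph{linear}, with \emph{length} $L$ and $p$ \emph{probes}, if the answers lie in $\F^L$ and the referee works as follows. Depending on $\bm z$, it chooses at most $p$ linear functionals and applies each of them to one answer. It then decides from $\bm z$ and the resulting values. We allow $r=0$, where a single player answers without seeing anything.

\begin{lemma}\label{lem:compress}
There is an absolute constant $\kappa\geq4$ with the following property. Consider a linear $r$-game with length at most $D^2$, $p$ probes and error $\gamma$, and let $|\F|\geq\kappa D$. One can construct a linear $(r+1)$-game with length $(2p+r+1)D$ and $3p+2r+2$ probes, whose error $\gamma'$ is zero if $\gamma=0$ and always satisfies
\begin{equation}
\gamma'\geq\frac{\gamma}{2+4\kappa(r+1)}.
\end{equation}
Each old question is extended by one element of $\F$, and the new question is an element of $\F$.
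\end{lemma}
In the new game, the old players send only a short fingerprint of their former answers, determined by the new question. The new player supplies the values that the referee wants to probe. Since this player does not see the new question, a false value is likely to conflict with a fingerprint.

The construction combines the inner-product protocol of \citet{aw} with the bivariate test of \citet{ps}. A square-root recursion based on that test appears, for a different purpose, in \citet{bss}. What matters here is that the new referee is again linear and each player sees just one more question. The step can then be repeated, and $r$ repetitions take length $N$ to length $O(N^{1/2^r})$. This mirrors the $r$ squarings of Sect.~\ref{sec:lp}.

\section{Conclusions}\label{sec:conc}
Under ETH, bounding counterfactuals from biased data to a fixed tolerance takes time $2^{h^{2^r\pm o(1)}}$ in the worst case. The upper bound is unconditional. It gives a valid outer interval and nearly optimal models at both ends, and it needs no assumption on the shape of the likelihood or on the distribution of EM outputs.

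The results have limits. The parameter $h$ is exponential in the number of endogenous parents of a variable. The linear programmes are too large for practical use at the value of $k$ that the guarantee requires, although every $k$ gives valid outer bounds. We have not shown that the dependence on $\varepsilon$ is optimal. Finally, $2^r$ is the exact exponent for the class of graphs with parameter $r$, and particular graphs can be easier. Reading the exponent off an individual graph is a natural next problem.

\appendix
\section*{Proofs}
For a copy $V$, let $s(V)$ be its number of stars and let $w(V):=\log|\Omega_V|$.

\begin{lemma}\label{lem:copies}
Let $V$ be an admissible copy.
\begin{enumerate}
\item[(a)] Every label of $V$ other than $\star$ has level greater than $s(V)$.
\item[(b)] If $1\leq\ell\leq r$ and $s(V)\leq\ell$, replacing some stars of $V$ by a label of level $\ell$ gives an admissible copy.
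\item[(c)] Summing over all admissible copies, $\sum_V w(V)/t_{s(V)}\leq ch/k$. In particular, $\sum_V w(V)\leq B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Sort the coordinates of $V$ by increasing level. If the label in position $j>s(V)$ has level $\ell$, then at least $j$ coordinates have level at most $\ell$. Hence $\ell\geq j$, which gives (a).

For (b), the replacement only raises levels. The condition in Def.~\ref{def:adm} is thus preserved at every level already in use, and it remains to check level $\ell$. The set of coordinates of level at most $\ell$ is unchanged. If in $V$ they are all stars, there are $s(V)\leq\ell$ of them. Otherwise let $\ell'\in\{1,\ldots,\ell\}$ be their highest level in $V$. By admissibility there are at most $\ell'\leq\ell$ of them.

For (c), fix $i$. There are at most $c$ ways to assign levels to $E_i$. Fix an admissible assignment with $s$ stars. The label in position $j>s$ has level at least $j$, so it can be chosen in at most $t_j$ ways. The assignment therefore yields at most
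\[
t_{s+1}\cdots t_r=k^{2^{r-s}-1}=t_s/k
\]
copies. Together they contribute at most $\log|\Omega_{R_i}|/k$ to the sum. Summing over assignments and over $i$ gives the first inequality. The second follows from $t_{s(V)}\leq t_0=k^{2^r}$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{th:round}]
For (i), write $M$ as in Eq.~\eqref{eq:model}. Take independent variables $U_j^\zeta$, distributed as $U_j$, for all $j$ and all labels $\zeta$. Set $R_i^\lambda:=\rho_i\big((U_j^{\lambda(j)})_{j\in E_i}\big)$. A swap only exchanges independent, identically distributed variables, so (L1) holds. The vector $\bm R^\star$ has PMF $P_M(\bm R)$ and is independent of the copies without stars, so (L2) holds.

For (ii), let $\mu$ be a solution. All entropies $H(\cdot)$ below refer to $\mu$.

\emph{The candidates.} Let $\tau=(\tau_1,\ldots,\tau_r)$ with $0\leq\tau_\ell\leq t_\ell$. For $J\in\mathcal J$, let $\Lambda_J^\tau$ consist of the admissible copies with star set $J$ that use, at each level $\ell\geq1$, only the first $\tau_\ell$ labels. Order $\mathcal J$ by increasing cardinality, breaking ties arbitrarily. Write $\Lambda^\tau_{<J}$ for the union of the $\Lambda_I^\tau$ with $I$ preceding $J$, and $\Lambda^\tau_{\subsetneq J}$ for the union of those with $I\subsetneq J$. The second union is contained in the first.

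Let $\mu^\tau$ be the marginal of $\mu$ on $(\Lambda^\tau_J)_{J\in\mathcal J}$, and define another PMF on the same variables by
\begin{equation}\label{eq:nu}
\nu^\tau:=\mu(\Lambda^\tau_\emptyset)\prod_{J\neq\emptyset}\mu(\Lambda^\tau_J\,|\,\Lambda^\tau_{\subsetneq J}).
\end{equation}
Conditionals on null events are chosen arbitrarily. Note that $R_i^\star$ belongs to $\Lambda^\tau_{E_i}$ for every $\tau$. For each state $\bm v$ of $\Lambda^\tau_\emptyset$ with positive probability, put
\[
P^{\tau,\bm v}:=\mu^\tau(\bm R^\star|\bm v),\qquad Q^{\tau,\bm v}:=\nu^\tau(\bm R^\star|\bm v).
\]
The PMF $P^{\tau,\bm v}$ is a mixture of the conditionals in (L2), so it lies in $\mathcal K$.

The PMF $Q^{\tau,\bm v}$ is that of an FSCM. To see this, take independent seeds $\xi_J$, for $\emptyset\neq J\in\mathcal J$, such that the factor for $J$ in Eq.~\eqref{eq:nu} is sampled by a function of $\xi_J$ and $\Lambda^\tau_{\subsetneq J}$. Let $U_j$ be the tuple of the seeds $\xi_J$ with $\min J=j$. With $\bm v$ fixed, induction on $|J|$ shows that $\Lambda^\tau_J$ is a function of the seeds $\xi_I$ with $\emptyset\neq I\subseteq J$, and hence of $U_J$. In particular $R_i^\star$ is a function of $U_{E_i}$, as Eq.~\eqref{eq:model} requires.

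\emph{The divergence.} By the chain rule,
\begin{equation}\label{eq:chain}
\KL(\mu^\tau\|\nu^\tau)=\sum_{J\neq\emptyset}\Delta_J^\tau,\qquad
\Delta_J^\tau:=H(\Lambda^\tau_J|\Lambda^\tau_{\subsetneq J})-H(\Lambda^\tau_J|\Lambda^\tau_{<J}).
\end{equation}
Fix $J\neq\emptyset$, let $\ell:=|J|$, and suppose $\tau_\ell<t_\ell$. Let $\zeta$ be label number $\tau_\ell+1$ of level $\ell$, let $\sigma:=\sigma_{J,\zeta}$, and let $\tau'$ be $\tau$ with $\tau_\ell$ increased by one. The label $\zeta$ occurs in no copy of any $\Lambda^\tau_I$. On these copies, $\sigma$ therefore just replaces the stars outside $J$ by $\zeta$. In particular, it fixes every copy in $\Lambda^\tau_J$.

Now take $V\in\Lambda^\tau_I$ with $I$ preceding $J$. Since $|I|\leq\ell$, the copy $\sigma V$ is admissible by Lem.~\ref{lem:copies}(b). Its star set is $I\cap J$, which is a proper subset of $J$ because $|I|\leq|J|$ and $I\neq J$. Thus $\sigma\Lambda^\tau_{<J}\subseteq\Lambda^{\tau'}_{\subsetneq J}$. By (L1), and since conditioning does not increase entropy,
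\[
H(\Lambda^\tau_J|\Lambda^\tau_{<J})=H(\Lambda^\tau_J|\sigma\Lambda^\tau_{<J})\geq H(\Lambda^\tau_J|\Lambda^{\tau'}_{\subsetneq J}).
\]
By Lem.~\ref{lem:copies}(a), the set $\Lambda^\tau_J$ does not depend on $\tau_\ell$. Hence
\begin{equation}\label{eq:telescope}
\Delta_J^\tau\leq H(\Lambda^\tau_J|\Lambda^\tau_{\subsetneq J})-H(\Lambda^{\tau'}_J|\Lambda^{\tau'}_{\subsetneq J}).
\end{equation}
Sum Eq.~\eqref{eq:telescope} over $\tau_\ell=0,\ldots,t_\ell-1$ with the other coordinates fixed. The sum telescopes and is at most $H(\Lambda^\tau_J)$. This in turn is at most the total weight $w$ of the admissible copies with star set $J$.

Choose $\tau$ uniformly from $\prod_{\ell=1}^r\{0,\ldots,t_\ell-1\}$. Eq.~\eqref{eq:chain} and Lem.~\ref{lem:copies}(c) give
\[
\mathbb E_\tau\,\KL(\mu^\tau\|\nu^\tau)\leq\sum_{V:\,s(V)\geq1}\frac{w(V)}{t_{s(V)}}\leq\frac{ch}{k}.
\]
The PMFs $\mu^\tau$ and $\nu^\tau$ agree on $\Lambda^\tau_\emptyset$, so their divergence is the average over $\bm v$ of the divergences of their conditionals. Marginalising to $\bm R^\star$ cannot increase these. Hence $\KL(P^{\tau,\bm v}\|Q^{\tau,\bm v})\leq ch/k$ for some $\tau$ and $\bm v$.

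\emph{The cost.} There are at most $t_1\cdots t_r\,2^B=2^{O(B)}$ candidates. By Lem.~\ref{lem:copies}(c), the copies with at least one star have total weight at most $cht_1/k\leq ct_1$. For fixed $\bm v$, sample each factor of Eq.~\eqref{eq:nu} by inverting its cumulative distribution functions at a uniform point of $[0,1]$. Their breakpoints cut $[0,1]$ into at most $2^{ct_1}$ intervals, which can serve as the states of $\xi_J$. There are at most $2^rh$ seeds, and $t_1\leq k^{2^r-1}$. The seeds therefore have $2^{O(B)}$ joint states, and each FSCM and its PMF can be written out with $2^{O(B)}$ operations.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{th:upper}]
If a compatible FSCM has $P_M(\Psi)\geq\theta$, then $\LP_k(\mathcal K_\theta)$ is feasible by Thm.~\ref{th:round}(i). A report of incompatibility is therefore correct. If the algorithm stops at some $\theta<1$, the programme for $\theta+\varepsilon/3$ was infeasible. So $P_M(\Psi)\leq b$ for every compatible $M$, and this is trivial when $\theta=1$.

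By Thm.~\ref{th:round}(ii), some listed pair has divergence at most $\varepsilon^2/2$. The chosen pair $(P,M_b)$ thus has divergence at most $\varepsilon^2$. As $O$ is a function of $\bm R$ and $P(O)\in\mathcal C$, the model $M_b$ is $\varepsilon$-compatible. By Pinsker's inequality, the total variation distance between $P$ and $P_{M_b}(\bm R)$ is at most $\varepsilon\sqrt{(\ln2)/2}<2\varepsilon/3$. Hence $P_{M_b}(\Psi)\geq\theta-2\varepsilon/3\geq b-\varepsilon$. The complement of $\Psi$ gives $a$ and $M_a$ in the same way.

Each programme has at most $2^B$ unknowns. Condition (L1) gives at most $2^B$ equations for each of at most $2^rh\cdot rt_1$ swaps. Condition (L2) gives at most $2^B$ instances of the inequalities defining $\mathcal K_\theta$. Linear programming takes polynomial time, and the numbers arising in the rounding have length $2^{O(B)}$ times a polynomial in the length of the input. There are $O(1/\varepsilon)$ programmes, and $B=O(h(h/\varepsilon^2)^{2^r-1})$.
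\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:reduction}]
Fix a strategy. Let $X$ be a fair bit, let $U_i$ be a uniform question, and set $Z_i:=U_i$. Let $A_i$ be zero when $X=0$, and the answer of player $i$ to $\bm U_{-i}$ when $X=1$. With $Y:=0$, exactly the units with $X=0$ are selected, so the FSCM is compatible and has $\PNS=0$. If the strategy is never rejected, the same units are selected with $Y:=X$, and then $\PNS=1$.

Now assume error at least $\gamma$, and let $M$ be as in the statement. All units with $X=0$ are selected, and the data contain no selected record with $X=1$. Therefore
\begin{equation}\label{eq:close}
|P_M(X=0)-\tfrac12|\leq\delta,\qquad P_M(X=1,S=1)\leq\delta.
\end{equation}
Let $\pi$ be the uniform PMF on question tuples. Since $X$ and $\bm Z$ are independent, every set $T$ of states of $\bm Z$ satisfies $|P_M(X=0)P_M(\bm Z\in T)-\pi(T)/2|\leq\delta$. With Eq.~\eqref{eq:close}, this shows that $P_M(\bm Z)$ is within total variation distance $4\delta$ of $\pi$.

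For each $j$ and each $z_j$, independently draw a state $u_j(z_j)$ from $P_M(U_j|Z_j=z_j)$, using any state if the condition is null. Let player $i$ answer with the value of $A_i$ at $X=1$ and $(u_j(z_j))_{j\neq i}$. This is a strategy with shared randomness. If $\varphi(\bm z)$ is its probability of rejection at $\bm z$, then $\mathbb E_\pi\varphi\geq\gamma$.

In $M$ the $U_j$ are independent and $Z_j$ is a function of $U_j$. Given $\bm Z=\bm z$, the $U_j$ are thus distributed as the $u_j(z_j)$. The probability $\eta$ that the referee rejects $(\bm Z,\bm A_{X=1})$ is consequently
\[
\eta=\mathbb E_{P_M(\bm Z)}\varphi\geq\gamma-4\delta\geq2\gamma/3.
\]
Finally, $X$, $Y_{X=1}$ and $(\bm Z,\bm A_{X=1})$ depend on disjoint sets of exogenous variables. As $\delta\leq1/12$, Eq.~\eqref{eq:close} gives
\[
\delta\geq P_M(X=1)\,P_M(Y_{X=1}=1)\,\eta\geq\frac5{12}\cdot\PNS\cdot\frac{2\gamma}3,
\]
and so $\PNS\leq4\delta/\gamma$.
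\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:exact}]
Given a graph on $v$ vertices, let $z_0$ and $z_1$ be uniform vertices. Each player returns two bits, naming one of three colours for the vertex that the player sees. The referee rejects invalid colours, different colours for equal vertices, and equal colours for adjacent vertices. This 1-game has error zero if and only if the graph is 3-colourable. By Lem.~\ref{lem:reduction} with $\delta=0$, the sharp bounds are $[0,1]$ in that case and $[0,0]$ otherwise. The instance has size polynomial in $v$ and $n=2\lceil\log v\rceil+6$ variables, so $2^{n/2}=O(v)$.
\end{proof}

The remaining proofs use two published results. For functions on $\F^2$, let $\dist$ denote the fraction of points at which they differ.

\begin{fact}[bivariate test, \citealp{ps}]\label{fact:ps}
There is an absolute constant $\kappa\geq4$ such that the following holds whenever $|\F|\geq\kappa D$. Let $f,f':\F^2\to\F$ be such that every $f(x,\cdot)$ and every $f'(\cdot,y)$ is a polynomial of degree less than $D$. Then some polynomial $G(x,y)$ of degree less than $D$ in each variable satisfies $\dist(f,G)\leq\kappa\,\dist(f,f')$.
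\end{fact}

\begin{fact}[\citealp{dinur}]\label{fact:pcp}
There are $\gamma_0>0$ and a polynomial-time map from 3-CNF formulas of size $s$ to 3-CNF formulas of size $s(\log s)^{O(1)}$ with the following property. Satisfiable formulas have satisfiable images. If a formula is unsatisfiable, every assignment violates at least a fraction $\gamma_0$ of the clauses of its image.
\end{fact}

\begin{proof}[Proof of Lem.~\ref{lem:compress}]
Answers can be padded with coordinates that the referee ignores. We may thus identify an old answer $(g_{lj})_{0\leq l,j<D}$ with the polynomial
\[
G(x,y)=\sum_{l,j}g_{lj}x^ly^j=\sum_jG^{(j)}(x)\,y^j.
\]
For a functional $\phi(G)=\sum_{l,j}\phi_{lj}g_{lj}$, define
\[
\phi^{(j)}(x):=\sum_l\phi_{lj}x^{D-1-l},\qquad T_{\phi,G}(x):=\sum_j\phi^{(j)}(x)\,G^{(j)}(x).
\]
The polynomial $T_{\phi,G}$ has degree at most $2D-2$, and its coefficient of $x^{D-1}$ is $\phi(G)$.

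\emph{The new game.} For $i\leq r$, question $i$ is $(z_i,\omega_i)$ with $\omega_i\in\F$. Question $r+1$ is $\alpha\in\F$. Player $i\leq r$ sees $(\bm z_{-i},\bm\omega_{-i},\alpha)$ and returns a polynomial $F_i(y)=\sum_{j<D}F_{ij}y^j$. Player $r+1$ sees $(\bm z,\bm\omega)$. This player returns a polynomial $F'_i(x)$ of degree less than $D$ for each $i\leq r$, and a polynomial $T_\phi(x)$ of degree at most $2D-2$ for each probe $\phi$ that the old referee makes at $\bm z$. The new referee accepts if
\begin{enumerate}
\item[(1)] $F_i(\omega_i)=F'_i(\alpha)$ for each $i\leq r$;
\item[(2)] $T_\phi(\alpha)=\sum_j\phi^{(j)}(\alpha)F_{ij}$ for each probe $\phi$, where $i$ is the player probed by $\phi$;
\item[(3)] the old referee accepts at $\bm z$ when the value of each probe $\phi$ is taken to be the coefficient of $x^{D-1}$ in $T_\phi$.
\end{enumerate}
These checks use at most $2r+2$, $2p$ and $p$ linear functionals, respectively. Every answer has at most $(2p+r+1)D$ coefficients.

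\emph{Error zero.} Let $G_i$ be the answer of player $i$ in an old strategy that is never rejected. It depends only on $\bm z_{-i}$, so both player $i$ and player $r+1$ know it. The answers $F_i:=G_i(\alpha,\cdot)$, $F'_i:=G_i(\cdot,\omega_i)$ and $T_\phi:=T_{\phi,G_i}$ pass all checks.

\emph{The lower bound on the error.} Fix a deterministic strategy for the new game that is rejected with probability $\gamma'$. Fix $i\leq r$ and $(\bm z_{-i},\bm\omega_{-i})$. Let $f_i(x,y)$ be the value at $y$ of the polynomial $F_i$ returned when $\alpha=x$. Among the polynomials of degree less than $D$ in each variable, let $G_i$ be one closest to $f_i$. By construction, $G_i$ depends only on $(\bm z_{-i},\bm\omega_{-i})$.

For any value of $z_i$, let $f'_i(x,y)$ be the value at $x$ of the polynomial $F'_i$ returned when $\omega_i=y$. Then $\dist(f_i,f'_i)$ is the conditional probability that check (1) fails for $i$. Fact~\ref{fact:ps} gives $\dist(f_i,G_i)\leq\kappa\,\dist(f_i,f'_i)$, and averaging gives $\mathbb E\,\dist(f_i,G_i)\leq\kappa\gamma'$. Two distinct polynomials of degree at most $2D-2$ differ on at least half of $\F$, because $|\F|\geq4D$. The event $\mathcal E$ that $F_i\neq G_i(\alpha,\cdot)$ for some $i\leq r$ therefore satisfies
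\begin{equation}\label{eq:bad}
P(\mathcal E)\leq2\kappa(r+1)\gamma'.
\end{equation}

For each fixed $\bm\omega$, the polynomials $G_0,\ldots,G_r$ form a strategy for the old game. So the old referee rejects them with probability at least $\gamma$ over $(\bm z,\bm\omega)$. Fix a pair $(\bm z,\bm\omega)$ at which it does. This fixes every $G_i$ and every $T_\phi$, while $\alpha$ remains uniform.

If $T_\phi=T_{\phi,G_i}$ for every probe, check (3) fails for all $\alpha$. Otherwise some probe has $T_\phi(\alpha)\neq T_{\phi,G_i}(\alpha)$ for at least half of the values of $\alpha$. Outside $\mathcal E$, the right-hand side of check (2) equals $T_{\phi,G_i}(\alpha)$. For each of those values, then, either check (2) fails or $\mathcal E$ occurs. Altogether $\gamma/2\leq\gamma'+P(\mathcal E)$, and Eq.~\eqref{eq:bad} gives the claim.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{th:lower}]
Apply Fact~\ref{fact:pcp} to a 3-CNF formula of size $s$. The image has at most $N=s(\log s)^{O(1)}$ variables and clauses. Choose $\F$ with $\kappa N\leq|\F|<2\kappa N$. Consider the 0-game whose question is a uniform clause and whose answer lies in $\F^N$. The referee probes the three coordinates named in the clause, reads non-zero values as true, and accepts if the clause holds. This game is linear. Its error is zero if the formula is satisfiable and at least $\gamma_0$ otherwise.

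Apply Lem.~\ref{lem:compress} $r$ times, each time with $D=\lceil\sqrt L\rceil$ for the current length $L$. For large $N$ we always have $D\leq N$, so the field is large enough. The number of probes stays bounded in terms of $r$. We obtain an $r$-game of length $\Theta(N^{1/2^r})$, with questions of $O(\log N)$ bits and a referee running in time polynomial in $N$. Its error is zero if the formula is satisfiable. Otherwise it is at least a constant $\gamma_r>0$ that depends only on $r$.

The construction of Sect.~\ref{sec:games} turns this game into an instance with
\begin{equation}\label{eq:n}
n=\Theta\big(N^{1/2^r}\log N\big)
\end{equation}
variables and $d=N^{O(1)}=n^{O(1)}$ records. The instance, including a full table of the selector, can be written in time $2^{O(n)}=2^{o(s)}$. It has property (i) by construction. Properties (ii) and (iii) follow from Lem.~\ref{lem:reduction} with $\delta=0$.

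Let $\varepsilon_r:=1/\lceil12/\gamma_r\rceil$ and consider an $\varepsilon_r$-solution. If the formula is satisfiable, then $b\geq1$. If it is not, Pinsker's inequality puts $P_{M_b}(O)$ within total variation distance $\varepsilon_r$ of $\hat P$. Lem.~\ref{lem:reduction} then gives
\[
b\leq 4\varepsilon_r/\gamma_r+\varepsilon_r\leq\tfrac13+\tfrac1{12}<\tfrac12.
\]
The value of $b$ thus decides satisfiability. By Eq.~\eqref{eq:n}, $n^{2^r}=s(\log s)^{O(1)}$ and $\log n=\Theta(\log s)$. For a large enough $C_r$ we get $n^{2^r}/(\log n)^{C_r}=o(s)$, and an algorithm with the stated running time would contradict ETH.

For $r=1$ with given SEs, let $U_j$ range over pairs made of a string for $Z_j$ and an answer of player $1-j$. Let $Z_j$ be the first component. Let $A_{1-j}$ be the second component if $X=1$, and zero otherwise. Let the exogenous parents of $X$ and $Y$ list their two and four possible mechanisms. Then $h=n+1$. This PSCM contains the compatible FSCMs built in the proof of Lem.~\ref{lem:reduction}, and all its FSCMs respect the graph of Sect.~\ref{sec:games}. The lemma and the argument above therefore apply unchanged.
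\end{proof}

\end{document}
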